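\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Id}{Id}

\title{Markovian Gaussian processes as outputs of Kalman smoothing errors: sharp bounds on the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AB22} computed the kernels of the Markovian Gaussian processes that arise when smoothing a linear SDE. They kept one invertibility assumption, on the observation noise, and left open whether every Markovian Gaussian process comes from a linear SDE. We answer this question for mean-square continuous processes in $\R^n$ on a compact interval, allowing hidden states and an arbitrary time-dependent output matrix. With uniformly invertible observation noise the answer is negative. We characterize the processes that can be obtained, and show that the least number of states is the number of intervals in a barcode read from the ranks of the covariance. This number can be infinite for a scalar process with smooth paths. Without invertibility the answer is positive. After a deterministic change of time, not needed for absolutely continuous covariances, every such process is an output of the smoothing error of a system with $n+1$ states, observed on a longer interval by one noise-free sensor. For every $n$ the bound $n+1$ is attained, and the change of time cannot be dropped in general.
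\end{abstract}

\section{INTRODUCTION}

\textbf{Context.} The error of the continuous-time Kalman smoother is a Markovian Gaussian process. \citet{AB22} give a closed formula for its covariance and identify its reproducing kernel Hilbert space (RKHS) as a space of controlled trajectories. They allow singular initial covariances and singular plant noise, so that only the covariance $R$ of the observation noise has to be inverted. In their introduction they ask about the converse: does every Markovian Gaussian process come from a linear SDE? The answer determines how many Markovian kernels their description can reach.

If the process must itself be the state of an SDE with integrable coefficients, counterexamples are easy to find. For a Wiener process $w$, the process $t\,w(t)$ needs the drift coefficient $1/t$. This obstruction disappears as soon as one allows an output matrix. We therefore mostly work with a generous reading of the question, in which the system may have any finite number of states and the output matrix is arbitrary. A lower bound in this setting holds in all the stricter ones.

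\medskip
\textbf{Main results.} Let $x$ be a centered, mean-square continuous Markovian Gaussian process on $[0,1]$, with values in $\R^n$ and covariance $k$. Set
\begin{equation}\label{eq:beta}
\beta(k)=\sup_{l\ge 1}\ \sup_{t_1<\dots<t_l}\Big(\sum_{i=1}^{l}\rank k(t_i,t_i)-\sum_{i=1}^{l-1}\rank k(t_i,t_{i+1})\Big).
\end{equation}
When $R$ is uniformly invertible, a system whose smoothing error has $x$ as an output needs at least $\beta(k)$ states. We determine exactly when such a system exists, and then $\beta(k)$ states suffice (Theorem~\ref{thm:regular}). Already for $n=1$ and $C^\infty$ covariances, $\beta(k)$ takes every value in $\{1,2,\dots,\infty\}$.

When $R$ may vanish, the number of states no longer grows with $\beta(k)$. Up to a change of time, $n+1$ states and one scalar noise-free observation on a longer interval always suffice (Theorem~\ref{thm:singular}). No change of time is needed if $k$ is absolutely continuous, and the RKHS of $k$ is then the image of a space of controlled trajectories under one scalar state constraint. For each $n$, some process with smooth paths needs $n+1$ states, whatever $R$ and the number of sensors (Theorem~\ref{thm:sharp}). The invertibility of $R$ is thus the assumption on which the converse turns.

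\medskip
\textbf{Related work.} For invertible covariances, the factorization of a Markovian Gaussian process as a matrix function times a martingale goes back to \citet{Beutler} and \citet{Mandrekar}. Scalar processes whose variance may vanish split into independent blocks \citep{Timoszyk,Borisov}. \citet{BK} observe that two glued Brownian bridges are not a rescaled Ornstein--Uhlenbeck process. Linear images of martingales are the Goursat representations studied by \citet{Pitt}. That the smoothing error solves a linear SDE when $R$ is invertible is also shown by \citet{Bello} and \citet{Kurisaki}.

We borrow four ideas. Our normal form is an application of the decomposition of persistence modules \citep{CB}. Alternating sums of ranks such as \eqref{eq:beta} compute minimal rank completions of triangular operators \citep{Woerdeman}, and our inequality $N\ge\beta(k)$ is an instance of the easy half of that theory. An observation that misses just one random variable of a Wiener process is the mechanism of the noncanonical representations of \citet{Levy} and \citet{JY}. Carrying several noises on one scalar process by means of interlaced sets of times is a device of \citet{Cramer}.

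\medskip
Section~\ref{sec:setting} states the problem, derives the normal form and settles the strict reading of the question. Section~\ref{sec:regular} treats invertible observation noise and Section~\ref{sec:singular} singular noise. Section~\ref{sec:summary} collects the results. Two technical lemmas are proved in the Appendix.

\section{SMOOTHING ERRORS AND MARKOVIAN GAUSSIAN PROCESSES}\label{sec:setting}

\subsection{STATEMENT OF THE PROBLEM}

All random variables are centered and jointly Gaussian. Limits and orthogonality of random variables are taken in $L^2$. A \emph{model with $N$ states} is a system
\begin{equation}\label{eq:model}
\begin{aligned}
dz&=F(t)z\,dt+G(t)\,dw, & z(t_0)&\sim\mathcal N(0,\Pi_0),\\
dy&=H(t)z\,dt+R^{\frac12}(t)\,db, & y(t_0)&=0,
\end{aligned}
\end{equation}
on an interval $[t_0,T]\supset[0,1]$, with $z(t)\in\R^N$ and $y(t)\in\R^m$. The standard Wiener processes $w,b$ and the vector $z(t_0)$ are independent. We assume $F\in L^1$, $G,H,R\in L^2$ and $R(t)\succcurlyeq0$. The model is \emph{regular} if $R(t)\succcurlyeq r\Id$ a.e.\ for some $r>0$, which is the setting of \citet{AB22}. The smoothing error and its kernel are
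\[
e(t)=z(t)-\bE[z(t)\mid y(s),\ t_0\le s\le T],\qquad K(s,t|T)=\bE[e(s)e(t)^*].
\]
Since $e$ is an orthogonal projection of $z$, it is mean-square continuous.

Throughout, $x$ is a mean-square continuous Markovian Gaussian process on $[0,1]$ with values in $\R^n$, and $k(s,t)=\bE[x(s)x(t)^*]$. We call $k$ \emph{absolutely continuous} if the functions $t\mapsto k(t,t)$ and $t\mapsto k(t,s)$, for every $s$, are absolutely continuous. A \emph{change of time} is an increasing homeomorphism of $[0,1]$.

\begin{definition}
A \emph{realization} of $x$ is a model together with matrices $C(t)\in\R^{n\times N}$ such that
\[
k(s,t)=C(s)K(s,t|T)C(t)^*,\qquad s,t\in[0,1].
\]
No regularity is required of $C(\cdot)$.
\end{definition}

For a regular model, Theorem~2 and Proposition~5 of \citet{AB22} give
\[
K(s,t|T)=\Phi(s)\,\Gamma(\min(s,t))\,\Phi(t)^*,
\]
where $\Phi$ is an invertible transition matrix and $\Gamma\succcurlyeq 0$ is nondecreasing and absolutely continuous. Conversely, every kernel $\Gamma(\min(s,t))$ of this kind is obtained with $F=0$, $H=0$ and $GG^*=\Gamma'$. Hence $x$ has a regular realization with $N$ states if and only if, in law,
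\begin{equation}\label{eq:goursat}
x(t)=C(t)z(t),
\end{equation}
where $z$ is a Gaussian martingale in $\R^N$ whose covariance $\Gamma(t)$ is absolutely continuous on $[0,1]$.

\subsection{A NORMAL FORM}

Let $V_t$ be the span of the components of $x(t)$, let $\cP_t$ be the closed span of the $V_s$ with $s\le t$, and let $P_t$ be the orthogonal projection onto $\cP_t$. The Markov property says that $P_sV_t\subset V_s$ for $s\le t$.

We use the following theorem of \citet{CB}. Consider finite-dimensional vector spaces $V_t$ indexed by a real interval, with linear maps $V_t\to V_s$ for $s\le t$ that are compatible with composition and equal to the identity for $s=t$. Such a family is a direct sum of families that are one-dimensional on an interval, with identity maps there, and zero elsewhere.

\begin{prop}\label{prop:normal}
There is an at most countable family $\cB$ of nonempty relatively open intervals of $[0,1]$, with repetitions allowed, and there are random variables $M_I(t)$, $t\in I\in\cB$, with the following properties. Write $\cB(t)=\{I\in\cB: t\in I\}$. Then $(M_I(t))_{I\in\cB(t)}$ is a basis of $V_t$, and for $s\le t\in I$,
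\begin{equation}\label{eq:normal}
P_sM_I(t)=M_I(s)\ \text{ if } s\in I,\qquad P_sM_I(t)=0\ \text{ if } s\notin I.
\end{equation}
The cardinality of $\cB$ is $\beta(k)$.
\end{prop}

\begin{proof}
The decomposition theorem, applied to the maps $P_s:V_t\to V_s$, gives the intervals, the bases and \eqref{eq:normal}.

Suppose that $I$ contains its left end $t>0$. Then $M_I(t)\perp\cP_s$ for all $s<t$. By continuity of $x$, the union of these spaces is dense in $\cP_t$, so $M_I(t)=0$, which is impossible. Suppose that $I$ contains its right end $t<1$. For $s>t$, the space $P_tV_s$ lies in the span of the $M_J(t)$ with $J\ne I$. As $P_tx(s)\to x(t)$ when $s\downarrow t$, so does $V_t$, which is again impossible. The intervals are therefore relatively open. Each contains a rational point, and each point lies in at most $n$ of them, so $\cB$ is at most countable.

The rank of $k(s,t)$ is that of $P_s:V_t\to V_s$, namely the number of intervals containing both $s$ and $t$. An interval contributes $1$ to the difference in \eqref{eq:beta} if it contains some $t_i$, and $0$ otherwise. Hence $\beta(k)=\#\cB$.
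\end{proof}

We fix one such normal form and call its intervals \emph{bars}. Thus
\begin{equation}\label{eq:expansion}
x(t)=\sum_{I\in\cB(t)}c_I(t)M_I(t),
\end{equation}
with linearly independent vectors $c_I(t)\in\R^n$. Each $M_I$ is a martingale on $I$, and its variance $v_I(t)=\bE[M_I(t)^2]$ is nondecreasing. A bar is \emph{born at $t$} if $t$ is its left end and does not belong to it. For $t<1$, let $\cB(t+)$ consist of $\cB(t)$ and the bars born at $t$. This set has at most $n$ elements.

\begin{lem}\label{lem:jumps}
Each $M_I$ is left-continuous on $I$. For $t<1$ and $I\in\cB(t+)$, the right limit $M_I(t+)$ exists. For $I\in\cB(t)$, the jump $M_I(t+)-M_I(t)$ is a linear combination of the $M_J(t+)$ with $J$ born at $t$.
\end{lem}

\begin{proof}
The projections $P_s$ converge strongly to $P_t$ as $s\uparrow t$, by continuity of $x$, and to some projection $P_{t+}$ as $s\downarrow t$. With \eqref{eq:normal}, this proves the first two claims.

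For $s>t$, the space $P_{t+}V_s$ lies in the span of the $M_J(t+)$, $J\in\cB(t+)$. Letting $s\downarrow t$, so does $V_t$. Write $M_I(t)=\sum_{J\in\cB(t+)}a_JM_J(t+)$ and apply $P_t$. This gives $a_J=\delta_{IJ}$ for $J\in\cB(t)$, which is the last claim.
\end{proof}

We say that $x$ has \emph{no singular noise} if none of the measures $dv_I$ has a singular continuous part. Jumps are allowed. The next lemma, proved in Appendix~A.1, shows that this condition is mild.

\begin{lem}\label{lem:clock}
If $k$ is absolutely continuous, then $x$ has no singular noise. In general there is a change of time $\tau$ such that $x\circ\tau$ has no singular noise.
\end{lem}

\subsection{WHEN THE PROCESS IS ITSELF THE STATE}

The normal form gives a short answer to the strict reading of the question, with no assumption on ranks.

\begin{prop}\label{prop:state}
The process $x$ has the law of a solution of $dx=Fx\,dt+G\,dw$, with $F\in L^1$, $G\in L^2$ and $x(0)$ independent of $w$, if and only if $k$ is absolutely continuous and there is $\kappa\in L^1(0,1)$ such that, for all $s\in[0,1]$ and $p\in\R^n$,
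\begin{equation}\label{eq:growth}
|\partial_tk(t,s)p|\le\kappa(t)\,|k(t,s)p|\quad\text{for a.e. }t\in[s,1].
\end{equation}
\end{prop}

\begin{proof}
For a solution, $k(t,s)=\Phi_F(t,s)k(s,s)$ when $t\ge s$, where $\Phi_F$ is the transition matrix of $F$. The conditions hold with $\kappa=\|F\|$.

Conversely, given $s$ and $(a_I)_{I\in\cB(s)}$, choose $p$ such that $\bE[\langle p,x(s)\rangle M_I(s)]=a_I$. By \eqref{eq:normal} and \eqref{eq:expansion},
\[
k(t,s)p=\sum_{I\in\cB(s)\cap\cB(t)}a_Ic_I(t),\qquad t\ge s.
\]
By \eqref{eq:growth} and Gronwall's lemma, this function cannot vanish on $[s,1]$ unless $a=0$. So every bar contains $1$, and $c_I$ is locally absolutely continuous on $I$.

Let $c(t)$ be the matrix with columns $c_I(t)$, $I\in\cB(t)$. Using rational $s$ and $a$, we get $|c'(t)a|\le\kappa(t)|c(t)a|$ for a.e.\ $t$ and all $a$. The matrix $F=c'c^{+}$, where $c^+$ is the pseudo-inverse, satisfies $\|F\|\le\kappa$ and $c_I'=Fc_I$. Hence $P_sx(t)=\Phi_F(t,s)x(s)$. It follows that $\Phi_F(0,t)x(t)$ is a Gaussian martingale with absolutely continuous covariance, which gives the SDE.
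\end{proof}

\section{INVERTIBLE OBSERVATION NOISE: ONE STATE PER BAR}\label{sec:regular}

\subsection{THE LEAST NUMBER OF STATES}

At most $n$ bars are present at any time, so one may hope to reuse a state after its bar has ended. A regular model cannot do this.

\begin{thm}\label{thm:regular}
A mean-square continuous Markovian Gaussian process $x$ on $[0,1]$ has a regular realization if and only if
\begin{enumerate}
\item[(a)] $\beta(k)<\infty$;
\item[(b)] every variance $v_I$ is bounded;
\item[(c)] $x$ has no singular noise.
\end{enumerate}
In that case the least number of states of a regular realization is $\beta(k)$.
\end{thm}

\begin{proof}
\emph{Lower bound.} We may assume that \eqref{eq:goursat} holds almost surely. Put $Lu=\bE[z(1)u]\in\R^N$ and $U_t=L\cP_t$. The subspaces $U_t$ increase with $t$. Since $z$ is a martingale,
\begin{equation}\label{eq:pairing}
\bE[\langle p,z(t)\rangle u]=\langle p,Lu\rangle,\qquad u\in\cP_t,\ p\in\R^N.
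\end{equation}
Let $s<t$ and let $u$ be a linear combination of the $M_I(t)$ with $I\in\cB(t)\setminus\cB(s)$. Then $u\perp\cP_s$, and $u=\langle p,z(t)\rangle$ for some $p$. If $Lu=Lu'$ with $u'\in\cP_s$, then \eqref{eq:pairing} gives $\bE[u^2]=\bE[uu']=0$. Hence
\[
\#\big(\cB(t)\setminus\cB(s)\big)\le\dim U_t-\dim U_s .
\]
In the same way $\#\cB(t)\le\dim U_t$. Summing along $t_1<\dots<t_l$, at most $N$ bars meet $\{t_1,\dots,t_l\}$. Thus $\beta(k)\le N$, and (a) holds.

\emph{Necessity of (b) and (c).} The subspaces $U_t$ and $\ker\Gamma(t)$ are monotone in $t$. A bar $I$ therefore splits into finitely many intervals, possibly points, on which both are constant. Work on one of them, with $U_t=U$, and write $M_I(t)=\langle p(t),z(t)\rangle$.

For $s<t$ we have $M_I(t)-M_I(s)\perp\cP_s$, so $p(t)-p(s)\perp U$ by \eqref{eq:pairing}. All the $p(t)$ thus lie in one affine space $A$ with direction $U^\perp$. Moreover $\Gamma(t)p(t)=LM_I(t)\in U$. This is the optimality condition in
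\[
v_I(t)=\min_{p\in A}\,\langle p,\Gamma(t)p\rangle .
\]
Since $\Gamma(t)\preccurlyeq\Gamma(1)$, the variance $v_I$ is bounded, which proves (b).

Fix $s_0$ in the interval. For $s\ge s_0$ we have $\langle p(s),\Gamma(s_0)p(s)\rangle\le v_I(s)$, so the component of $p(s)$ orthogonal to the common kernel of $\Gamma$ is bounded. Hence there is a constant $D$ such that, for $s_0\le s<t$ in the interval,
\[
0\le v_I(t)-v_I(s)\le\langle p(s),(\Gamma(t)-\Gamma(s))p(s)\rangle\le D\,\|\Gamma(t)-\Gamma(s)\|.
\]
So $v_I$ is locally absolutely continuous outside a finite set, which proves (c).

\emph{Construction.} Assume (a)--(c). Extend $M_I$ by $0$ before $I$, and after $I$ by its limit at the right end, which exists by (b). Then $M=(M_I)_{I\in\cB}$ is a left-continuous Gaussian martingale in $\R^{\beta(k)}$. For a bar $J$ born at $t$, put $\gamma_J=M_J(t+)$. By Lemma~\ref{lem:jumps}, the jump $\Delta_t=M(t+)-M(t)$ is a linear function of the $\gamma_J$ with $J$ born at $t$. In particular there are finitely many jumps. We move them into the initial condition by setting
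\[
z(s)=M(s)+\sum_{s\le t<1}\Delta_t .
\]
This process is the sum of $M(0)+\sum_t\Delta_t$ and of the continuous part of $M$, and these two terms are independent. It is therefore a Gaussian martingale. The diagonal of its covariance is absolutely continuous by (b) and (c), and the other entries are so by the Cauchy--Schwarz inequality.

It remains to recover $M(s)$ from $z(s)$. If $J$ is born at a time $t\ge s$, then $z_J(s)$ is $\gamma_J$ plus a linear combination of the $\gamma_{J'}$ with $J'$ born after $t$. By backward induction on $t$, all these $\gamma_J$ are linear functions of $z(s)$. So are the $\Delta_t$ for $t\ge s$, then $M(s)$, and then $x(s)$. This is \eqref{eq:goursat} with $N=\beta(k)$.
\end{proof}

\subsection{EXAMPLES}

\begin{cor}\label{cor:bumps}
For each integer $N\ge1$ there is a scalar Markovian Gaussian process, with $C^\infty$ paths and $C^\infty$ covariance, whose smallest regular realization has $N$ states. There is also such a process with no regular realization.
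\end{cor}

\begin{proof}
Take $N$, or infinitely many, disjoint open intervals $I_j\subset(0,1)$. Let $\varphi_j$ be smooth, positive on $I_j$ and zero elsewhere, with $\|\varphi_j\|_{C^j}\le2^{-j}$. Put $x=\sum_j\xi_j\varphi_j$, with independent standard normal $\xi_j$. The paths and the covariance are smooth. The space $V_t$ is $\R\xi_j$ on $I_j$ and zero elsewhere. So $x$ is Markovian, with bars $I_j$ and $M_{I_j}=\xi_j$, and Theorem~\ref{thm:regular} applies.
\end{proof}

\begin{remark}[Each condition can fail alone]
The last process fails only (a). The Brownian bridge has the single bar $(0,1)$, with $M(t)=x(t)/(1-t)$ and $v(t)=t/(1-t)$, and fails only (b). If $v$ is continuous and strictly increasing, with $v(0)=0$ and $v'=0$ a.e., then $w(v(t))$ fails only (c).
\end{remark}

\section{SINGULAR OBSERVATION NOISE: ONE EXTRA STATE}\label{sec:singular}

\begin{thm}\label{thm:singular}
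Let $x$ be a mean-square continuous Markovian Gaussian process on $[0,1]$ with values in $\R^n$. If $x$ has no singular noise, in particular if $k$ is absolutely continuous, then $x$ has a realization on $[-1,2]$ of the form
\begin{equation}\label{eq:singular}
dz=G(t)\,dw,\quad z(-1)=0\in\R^{n+1},\qquad dy=H(t)z\,dt,\quad y(t)\in\R,
\end{equation}
with $G\in L^2$ and $H$ continuous. For general $x$, the same holds for $x\circ\tau$, where $\tau$ is a suitable change of time.
\end{thm}

The plan is to mix each $M_I$ with an independent Wiener process. The mixture will be a continuous martingale on the whole time axis, with small variance, so that disjoint bars can share one state. The extra state lets a single sensor reveal all the added noise and nothing else. Conditioning then removes that noise.

By Lemma~\ref{lem:clock} we may assume that $x$ has no singular noise. Extend $x$ by $(1+t)x(0)$ on $[-1,0]$ and by $(2-t)x(1)$ on $[1,2]$. The extension is continuous and Markovian. Its normal form is obtained by prolonging the bars that contain $0$ or $1$, with $M_I$ constant on the new parts. All bars are now open intervals of $(-1,2)$, and there is still no singular noise.

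\subsection{A FAMILY OF CONTINUOUS MARTINGALES}

Give each bar a color $j(I)\in\{1,\dots,n\}$, so that bars of the same color are disjoint. For finitely many bars this is done greedily in the order of the left ends, since no point lies in more than $n$ bars. The countable case follows by a diagonal argument.

Take disjoint Borel sets $E_1,\dots,E_n$, each of which meets every interval in positive measure. For a bar $I=(a,a')$, let $\mu(t)$ be the Lebesgue measure of $E_{j(I)}\cap(a,t)$ and set
\[
\lambda_I(t)=\frac{\mu(t)}{\mu(a')-\mu(t)},\qquad t\in I.
\]
Then $\lambda_I$ is a locally absolutely continuous increasing bijection from $I$ onto $(0,\infty)$. For a.e.\ $t$, at most one of the derivatives $\lambda_I'(t)$, $I\in\cB(t)$, is nonzero. We put $\lambda_I=0$ before $I$ and $\lambda_I=\infty$ after $I$.

Let $W_I$, $I\in\cB$, be independent Wiener processes on $[0,\infty)$, independent of $x$, and let $\cW$ be their closed linear span. Define
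\[
\tM_I(t)=M_I(t)+W_I(\lambda_I(t)),\qquad t\in I.
\]
These variables satisfy \eqref{eq:normal} with respect to the projections $\widetilde P_s$ onto their own past. Let $S(t)$ be the inverse of the covariance matrix of $\tM(t)=(\tM_I(t))_{I\in\cB(t)}$. That covariance dominates $\operatorname{diag}(\lambda_I(t))$, so
\begin{equation}\label{eq:Sbound}
|S_{IJ}(t)|\le(\lambda_I(t)\lambda_J(t))^{-1/2}.
\end{equation}
The vector $\zeta(t)=S(t)\tM(t)$ is the basis dual to $\tM(t)$. We set $\zeta_I(t)=0$ and $S_{IJ}(t)=0$ when an index is not in $\cB(t)$. For $s\le t$ and $J\in\cB(s)$, property \eqref{eq:normal} gives
\begin{equation}\label{eq:dual}
\bE[\tM_I(t)\zeta_J(s)]=\delta_{IJ}\quad(I\in\cB(t)),\qquad \bE[\zeta_I(t)\zeta_J(s)]=S_{IJ}(t)\quad(I\in\cB).
\end{equation}

Call $f$ a \emph{profile} if it is smooth on $[0,\infty)$, $f(0)=0$, and $f,f'$ decay exponentially. We put $f(\infty)=0$ and define
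\begin{equation}\label{eq:Z}
Z_I[f](t)=f(\lambda_I(t))\,\zeta_I(t)-\int_0^{\lambda_I(t)}f'\,dW_I,\qquad t\in[-1,2].
\end{equation}

\begin{lem}\label{lem:mart}
For profiles $f,g$, bars $I,J$ and $s\le t$,
\begin{equation}\label{eq:cov}
\bE\big[Z_I[f](t)\,Z_J[g](s)\big]=\delta_{IJ}\int_0^{\lambda_I(s)}f'g'\,d\lambda-f(\lambda_I(s))\,g(\lambda_J(s))\,S_{IJ}(s).
\end{equation}
The right side does not depend on $t$, so the $Z_I[f]$ jointly form a Gaussian martingale.
\end{lem}

\begin{proof}
By the definition of $\zeta$, for $a\in[0,\infty]$,
\begin{equation}\label{eq:cross}
\bE\Big[\zeta_I(t)\int_0^ag'\,dW_J\Big]=S_{IJ}(t)\,g\big(\min(a,\lambda_J(t))\big).
\end{equation}
Together with \eqref{eq:dual}, this gives
\[
\bE\big[\zeta_I(t)Z_J[g](s)\big]=S_{IJ}(t)\,g(\lambda_J(s))\,\big(\mathbf 1_{s\in J}-1\big)=0,
\]
because $g(\lambda_J(s))=0$ for $s\notin J$. Only the Wiener integral in $Z_I[f](t)$ therefore contributes to the left side of \eqref{eq:cov}. Its contribution is the right side, by the It\^o isometry and \eqref{eq:cross} at time $s$.
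\end{proof}

The $M_I$ may jump, and the ends of bars may accumulate. Letting each $\lambda_I$ run from $0$ all the way to $\infty$ removes the resulting discontinuities. This is the content of the next lemma, proved in Appendix~A.2.

\begin{lem}\label{lem:ac}
For every bar $I$ and profile $f$, the variance of $Z_I[f](t)$ is absolutely continuous on $[-1,2]$.
\end{lem}

\subsection{THE SYSTEM AND ITS RKHS}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
\emph{The state.} Choose $\varepsilon_I>0$ with $\sum_I\varepsilon_I\le1$, and put $f_I(\lambda)=\varepsilon_I\lambda e^{-\lambda}$. Define
\[
z_j=\sum_{I:\,j(I)=j}Z_I[f_I]\quad(1\le j\le n),\qquad z_{n+1}=\sum_{I}Z_I[f_I^2].
\]
By \eqref{eq:cov}, the terms have variance $O(\varepsilon_I^2)$, uniformly in $t$. The series converge, and $z$ is a Gaussian martingale with $z(-1)=0$.

Apply the inequality $\bE[(\sum_IX_I)^2]\le\sum_I\bE[X_I^2]/\varepsilon_I$ to the increments of the terms. By Lemma~\ref{lem:ac}, the increments of the variance of each $z_j$ are dominated by those of a convergent series of nondecreasing absolutely continuous functions. The covariance of $z$ is thus absolutely continuous. Hence $z$ has the law of the state in \eqref{eq:singular} for some $G\in L^2$.

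\emph{The sensor.} Set
\[
\rho_j(t)=\sum_{I:\,j(I)=j}f_I(\lambda_I(t)),\qquad H(t)=(\rho_1(t),\dots,\rho_n(t),-1).
\]
The series converge uniformly, so $H$ is continuous. At most one bar of each color contains $t$. The terms in $\zeta$ therefore cancel in $Hz$, leaving
\begin{equation}\label{eq:obs}
H(t)z(t)=\sum_I\int_0^{\lambda_I(t)}2f_If_I'\,dW_I-\sum_I\rho_{j(I)}(t)\int_0^{\lambda_I(t)}f_I'\,dW_I .
\end{equation}
Since $Hz$ is mean-square continuous, it has the same closed span as $y$. By \eqref{eq:obs}, this span is contained in $\cW$.

\emph{The sensor reveals all of $\cW$.} Let $u=\sum_I\int_0^\infty\theta_I\,dW_I$, with $\sum_I\|\theta_I\|_{L^2}^2<\infty$, be orthogonal to \eqref{eq:obs} for all $t$. With
\[
q_j(t)=\sum_{I:\,j(I)=j}\int_0^{\lambda_I(t)}f_I'\theta_I\,d\lambda,
\]
this reads
\[
\sum_I\int_0^{\lambda_I(t)}2f_If_I'\theta_I\,d\lambda=\sum_{j=1}^n\rho_j(t)q_j(t).
\]
Each series here has absolutely continuous terms with summable total variations. We may differentiate term by term, and find for a.e.\ $t$
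\[
\sum_{I\in\cB(t)}\lambda_I'(t)\,f_I'(\lambda_I(t))\,\big[(f_I\theta_I)(\lambda_I(t))-q_{j(I)}(t)\big]=0 .
\]
At most one $\lambda_I'(t)$ is nonzero, so every term vanishes. On $I$ we can write $q_{j(I)}(t)=q(\lambda_I(t))$, where $q$ is absolutely continuous and $q'=f_I'\theta_I$. Since $f_I'$ vanishes only at $\lambda=1$, we get $q=f_I\theta_I$ for a.e.\ $\lambda>0$. Then $(q/f_I)'=0$, so $\theta_I$ is a.e.\ constant on $(0,\infty)$. Being square integrable, it is zero. Hence $u=0$, and the closed span of $y$ is $\cW$.

\emph{The error.} Removing from $z$ its projection onto $\cW$ leaves
\[
e_{j(I)}(t)=f_I(\lambda_I(t))\sum_{J\in\cB(t)}S_{IJ}(t)M_J(t),\qquad I\in\cB(t).
\]
The factors $f_I(\lambda_I(t))$ are positive and $S(t)$ is invertible. So the $M_J(t)$, and by \eqref{eq:expansion} also $x(t)$, are linear functions of $e(t)$.
\end{proof}

The description of the RKHS by controlled trajectories \citep[Theorem~3]{AB22} now extends to all these kernels. The quadratic penalty on the observed output becomes a constraint.

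\begin{cor}\label{cor:rkhs}
Suppose that $x$ has no singular noise, and let $G,H,C$ be given by Theorem~\ref{thm:singular}. The RKHS of $k$ consists of the functions $t\in[0,1]\mapsto C(t)h(t)$, where
\[
h'=Gu,\qquad h(-1)=0,\qquad Hh\equiv0\ \text{ on }[-1,2],\qquad u\in L^2 .
\]
The norm of such a function is the least $\|u\|_{L^2}$ among the controls that produce it.
\end{cor}

\begin{proof}
The RKHS is the image, with the quotient norm, of the map $X\mapsto\bE[C(\cdot)e(\cdot)X]$, defined on the Wiener integrals $X=\int\langle u,dw\rangle$ orthogonal to $y$. For a Wiener integral, $\bE[z(t)X]=h(t)$. Orthogonality to $y$ means $Hh\equiv0$, and then $\bE[e(t)X]=h(t)$.
\end{proof}

\begin{remark}[Exact and approximate realizations]
Replace $y$ by $y+\sqrt r\,b$ in \eqref{eq:singular}. The model becomes regular, and its smoothing error converges to $e(t)$ at each $t$ as $r\downarrow0$. So $k$ is a pointwise limit of kernels with regular realizations of dimension $n+1$, even if $\beta(k)=\infty$. Theorem~\ref{thm:regular} is a statement about exact realization only.
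\end{remark}

\subsection{THE EXTRA STATE AND THE CHANGE OF TIME ARE NEEDED}

\begin{thm}\label{thm:sharp}
Allow all models \eqref{eq:model}, with any number of sensors and any $R\succcurlyeq0$.
\begin{enumerate}
\item[(i)] For each $n\ge1$ there is a Markovian Gaussian process $x$ in $\R^n$, with $C^\infty$ paths and covariance, such that every realization of $x\circ\tau$, for every change of time $\tau$, has at least $n+1$ states.
\item[(ii)] If $v$ is continuous and strictly increasing, with $v(0)=0$ and $v'=0$ a.e., then $x(t)=w(v(t))$ has no realization.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\xi,\xi'$ be independent standard normal vectors in $\R^n$, and let $\varphi(t)=\exp(-1/|t-\frac12|)$, with $\varphi(\frac12)=0$. Put $x(t)=\varphi(t)\xi$ for $t\le\frac12$ and $x(t)=\varphi(t)\xi'$ for $t\ge\frac12$. This process is smooth and Markovian. Let $a=\tau^{-1}(\frac12)$.

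Suppose that $x\circ\tau$ has a realization with $N\le n$ states. Changing coordinates by the transition matrix, we may assume $F=0$. The covariance has rank $n$ at each $t\neq a$, so $N=n$ and $C(t)$ is invertible there. Hence the components of $e(t)$ span one fixed $n$-dimensional space $\mathcal X$ for $t\in[0,a)$, and a space orthogonal to $\mathcal X$ for $t\in(a,1]$. By continuity $e(a)=0$, whereas $e(0)\ne0$. So $z$ is not constant on $[0,a]$, and $G$ is not a.e.\ zero on $[0,s]$ for some $s<a$.

The trajectories $h(t)=\int_{t_0}^tGu$, with $u\in L^2$ supported in $[0,s]$, then form an infinite-dimensional space. Choose one with $h\not\equiv0$ and $h(s)=0$. It vanishes outside $(0,s)$.

We show that the observation noise can hide $h$. Let $X_1,\dots,X_n$ be a basis of $\mathcal X$. The continuous functions $h_i(t)=\bE[z(t)X_i]=\bE[e(t)X_i]$ form a basis of $\R^n$ at each $t\in[0,s]$. Write $\bE[b(t)X_i]=\int_{t_0}^t\eta_i$, with $\eta_i\in L^2$. Since $X_i\perp y$, we have $Hh_i+R^{1/2}\eta_i=0$ a.e. Expand $h=\sum_i\alpha_ih_i$, with $\alpha_i$ continuous and supported in $[0,s]$, and put $\eta=\sum_i\alpha_i\eta_i$. Then $\eta\in L^2$ and $Hh+R^{1/2}\eta=0$ a.e.

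The variable $X=\int\langle u,dw\rangle+\int\langle\eta,db\rangle$ is therefore orthogonal to $y$, and $\bE[e(t)X]=\bE[z(t)X]=h(t)$. As $h(0)=0$, we get $X\perp\mathcal X$. But then $h\equiv0$ on $[0,s]$, a contradiction.

(ii) The error $e$ of any model is Markovian. Indeed, given $z(t)$, the path of $(z,y)$ before $t$ is independent of the path of $(z,y-y(t))$ after $t$. Conditioning further on a function of each path preserves this independence, and given $y$ the law of $z$ is a translate of that of $e$.

The rank of $K(t,t|T)$ is bounded and lower semicontinuous, so it is constant on some interval $[s_0,s_1]\subset(0,1)$ with $s_0<s_1$. Apply Proposition~\ref{prop:normal} to $e$ on this interval. The bars are relatively open and their number at each point is constant, so each bar is the whole interval. Thus $e(t)=c(t)M(t)$, where $c(t)$ is injective and $M$ is a Gaussian martingale with invertible covariance $\Gamma(t)$.

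For $X\perp y$, the function $\bE[e(t)X]=\bE[z(t)X]$ is absolutely continuous. Taking for $X$ the components of $M(s_0)$ and of $M(s_1)$ shows that $c(t)\Gamma(s_0)$ and $c(t)\Gamma(t)$ are absolutely continuous. Hence so is $\Gamma$. A realization of $x$ would thus give a representation \eqref{eq:goursat} on $[s_0,s_1]$. This contradicts condition (c) of Theorem~\ref{thm:regular} on that interval.
\end{proof}

\section{SUMMARY OF RESULTS}\label{sec:summary}

Table~\ref{tab} gives the answer to the converse question under its three readings.

\begin{table}[h]
\centering
\begin{tabular}{|p{4.4cm}|p{6cm}|p{4cm}|}
\hline
Representation of $x$ & Possible exactly when & Number of states\\
\hline
State of a linear SDE with integrable coefficients & $k$ is absolutely continuous and \eqref{eq:growth} holds (Proposition~\ref{prop:state}) & $n$\\
\hline
Output of a smoothing error, $R\succcurlyeq r\Id$ & there are finitely many bars, bounded $v_I$ and no singular noise (Theorem~\ref{thm:regular}) & exactly $\beta(k)$, unbounded even for $n=1$\\
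\hline
Output of a smoothing error, $R\succcurlyeq0$, up to a change of time & always (Theorem~\ref{thm:singular}) & $n+1$ in the worst case (Theorem~\ref{thm:sharp})\\
\hline
\end{tabular}
\caption{Representations of a mean-square continuous Markovian Gaussian process in $\R^n$ on $[0,1]$.}\label{tab}
\end{table}

\noindent\textbf{Comparison with previous results.}
\begin{itemize}
\item The invertible case of \citet{Beutler} and \citet{Mandrekar} is that of $n$ bars equal to $[0,1]$. The scalar case of \citet{Timoszyk} and \citet{Borisov} is that of disjoint bars. Proposition~\ref{prop:normal} covers any pattern of overlapping bars.
\item The glued bridges of \citet{BK} rule out one scalar representation. Theorem~\ref{thm:regular} treats any number of hidden states and gives the exact minimum.
\item \citet{Bello}, \citet{AB22} and \citet{Kurisaki} start from a regular model and describe its error. Theorem~\ref{thm:regular} identifies the Markovian outputs of these errors, and Theorem~\ref{thm:singular} shows that one noise-free sensor reaches all the remaining ones, up to a change of time.
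\end{itemize}

\noindent\textbf{Conclusion.} With uniformly invertible observation noise, the number of states is governed by the total number of bars. With singular noise it is governed by the number of bars present at one time, plus one. Two questions are left open. We have not characterized the individual processes for which the extra state can be saved. Also, the output matrix in Theorem~\ref{thm:singular} may be unbounded near the ends of bars, and we do not know which kernels admit a realization with smooth coefficients and smooth output matrix.

\section*{Appendix}

We use two standard facts. A monotone function has no singular continuous part if and only if it maps null sets to null sets. A function has this last property if its domain is a countable union of sets on each of which it is a Lipschitz function of an absolutely continuous map, or of a monotone function with no singular continuous part.

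\subsection*{A.1 Proof of Lemma~\ref{lem:clock}}

Suppose that $k$ is absolutely continuous. Fix $s\in I$ and write $M_I(s)=\langle p,x(s)\rangle$. For $t\le s$ in $I$, the variable $M_I(t)$ is the projection of $M_I(s)$ onto $V_t$, so
\[
v_I(t)=\big\langle k(t,s)p,\ k(t,t)^{+}k(t,s)p\big\rangle .
\]
Consider the set of times at which $k(t,t)$ has a given rank and all its nonzero eigenvalues are at least $1/l$, for an integer $l$. There the right side is a Lipschitz function of the absolutely continuous map $t\mapsto(k(t,s),k(t,t))$. Countably many such sets, for countably many $s$, cover $I$. So $v_I$ has no singular continuous part.

In general, the continuous parts of the $dv_I$ are countably many $\sigma$-finite measures without atoms. Choose a probability measure $\nu$ without atoms that dominates all of them and Lebesgue measure. Let $\tau$ be the inverse of $t\mapsto\nu([0,t])$. The process $x\circ\tau$ has the normal form $M_I\circ\tau$. The image of $\nu$ under $\tau^{-1}$ is Lebesgue measure, so the continuous part of each $d(v_I\circ\tau)$ is absolutely continuous. \qed

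\subsection*{A.2 Proof of Lemma~\ref{lem:ac}}

By Lemma~\ref{lem:mart}, the variance is the nondecreasing function
\[
\int_0^{\lambda_I(t)}(f')^2\,d\lambda-f(\lambda_I(t))^2S_{II}(t).
\]
It is constant on each side of $I$. It is continuous at the ends of $I$, by \eqref{eq:Sbound} and because $f(\lambda)^2/\lambda\to0$ at $0$ and at $\infty$. It is enough to show that $S_{II}$ is locally absolutely continuous on $I$. By \eqref{eq:dual}, for $s\le t$ in $I$,
\[
\bE\big[(\zeta_I(t)-\zeta_I(s))^2\big]=S_{II}(s)-S_{II}(t).
\]
So $S_{II}$ is nonincreasing on $I$, and $\zeta_I$ has one-sided limits. Fix $t\in I$.

\emph{Left continuity.} Take $r<t$ close enough to $t$ that $\cB(t)\subset\cB(r)$. For $r\le s<t$,
\[
\widetilde P_r\zeta_I(s)=\sum_{J\in\cB(r)}S_{IJ}(s)\tM_J(r).
\]
The left side converges as $s\uparrow t$, so each $S_{IJ}(s)$ has a limit $a_J$. If $J\in\cB(r)\setminus\cB(t)$, then $J$ ends at or before $t$. In the first case $\lambda_J(s)\to\infty$, and in the second $S_{IJ}(s)$ is eventually zero. By \eqref{eq:Sbound}, $a_J=0$ in both cases. Thus
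\[
\widetilde P_r\zeta_I(t-)=\sum_{J\in\cB(t)}a_J\tM_J(r).
\]
Let $r\uparrow t$. The left side tends to $\zeta_I(t-)$, and the $\tM_J$ are left-continuous by Lemma~\ref{lem:jumps}. So $\zeta_I(t-)$ lies in the span of $\tM(t)$. By \eqref{eq:dual}, it also satisfies $\bE[\tM_J(t)\zeta_I(t-)]=\delta_{IJ}$. These two properties characterize $\zeta_I(t)$. Hence $S_{II}(t-)=S_{II}(t)$.

\emph{Right continuity.} We use the formula
\[
\frac1{S_{II}(t)}=\min\Big\{\bE\Big[\Big(\sum_{J\in\cB(t)}a_J\tM_J(t)\Big)^2\Big]:\ a_I=1\Big\}.
\]
Let $a$ be a minimizer. By Lemma~\ref{lem:jumps}, we can extend $a$ to the bars born at $t$ so that
\[
\sum_{J\in\cB(t+)}a_JM_J(t+)=\sum_{J\in\cB(t)}a_JM_J(t).
\]
For these new bars $\lambda_J(t+)=0$. Hence, as $s\downarrow t$,
\[
\sum_{J\in\cB(t+)}a_J\tM_J(s)\longrightarrow\sum_{J\in\cB(t)}a_J\tM_J(t).
\]
The left side is admissible in the minimum at time $s$, so $1/S_{II}(t+)\le1/S_{II}(t)$. Monotonicity gives equality.

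\emph{No singular part.} For a finite set $\mathcal A$ of bars containing $I$, let $\Gamma_{\mathcal A}(t)$ be the covariance of $(\tM_J(t))_{J\in\mathcal A}$ on the intersection of these bars. Its increments are positive semidefinite, so their norms are bounded by the increments of its trace $\sum_{J\in\mathcal A}(v_J+\lambda_J)$. On compact subintervals, $(\Gamma_{\mathcal A}^{-1})_{II}$ is therefore a Lipschitz function of this trace, which is monotone and has no singular continuous part. Now $S_{II}=(\Gamma_{\mathcal A}^{-1})_{II}$ on the set $\{t:\cB(t)=\mathcal A\}$, and countably many such sets cover $I$. So $S_{II}$ maps null sets to null sets. Being continuous and monotone, it is locally absolutely continuous. \qed

\begin{thebibliography}{99}
\bibitem[Aubin-Frankowski and Bensoussan(2022)]{AB22} P.-C. Aubin-Frankowski and A. Bensoussan. The reproducing kernel Hilbert spaces underlying linear SDE estimation, Kalman filtering and their relation to optimal control. arXiv preprint, August 2022.
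\bibitem[Barczy and Kern(2014)]{BK} M. Barczy and P. Kern. Gauss--Markov processes as space-time scaled stationary Ornstein--Uhlenbeck processes. arXiv:1409.7253, 2014.
\bibitem[Bello et~al.(1986)]{Bello} M. G. Bello, A. S. Willsky, B. C. Levy and D. A. Casta\~non. Smoothing error dynamics and their use in the solution of smoothing and mapping problems. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem[Beutler(1963)]{Beutler} F. J. Beutler. Multivariate wide-sense Markov processes and prediction theory. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem[Borisov(1982)]{Borisov} I. S. Borisov. On a criterion for Gaussian random processes to be Markovian. \emph{Theory Probab. Appl.} 27, 1982.
\bibitem[Cram\'er(1964)]{Cramer} H. Cram\'er. Stochastic processes as curves in Hilbert space. \emph{Theory Probab. Appl.} 9, 1964.
\bibitem[Crawley-Boevey(2015)]{CB} W. Crawley-Boevey. Decomposition of pointwise finite-dimensional persistence modules. \emph{J. Algebra Appl.} 14, 2015.
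\bibitem[Jeulin and Yor(1990)]{JY} T. Jeulin and M. Yor. Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. \emph{S\'eminaire de Probabilit\'es XXIV}, 1990.
\bibitem[Kurisaki(2026)]{Kurisaki} M. Kurisaki. Pathwise representation of the smoothing distribution in continuous-time linear Gaussian models. arXiv:2601.01805, 2026.
\bibitem[L\'evy(1956)]{Levy} P. L\'evy. A special problem of Brownian motion, and a general theory of Gaussian random functions. \emph{Proc. Third Berkeley Symposium}, vol.~2, 1956.
\bibitem[Mandrekar(1968)]{Mandrekar} V. Mandrekar. On multivariate wide-sense Markov processes. \emph{Nagoya Math. J.} 33, 1968.
\bibitem[Pitt(1975)]{Pitt} L. D. Pitt. Hida--Cram\'er multiplicity theory for multiple Markov processes and Goursat representations. \emph{Nagoya Math. J.} 57, 1975.
\bibitem[Timoszyk(1974)]{Timoszyk} W. Timoszyk. A characterization of Gaussian processes that are Markovian. \emph{Colloq. Math.} 30, 1974.
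\bibitem[Woerdeman(1987)]{Woerdeman} H. J. Woerdeman. The lower order of lower triangular operators and minimal rank extensions. \emph{Integral Equations Operator Theory} 10, 1987.
\end{thebibliography}

\end{document}
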